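\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\Fit}{\textsc{Fit}}
\newcommand{\Shells}{\textsc{Shells}}

\title{Noisy Optimization: Optimal Rates of Ranking-Based Algorithms at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cauwet and Teytaud showed that ranking $N$ noisy evaluations of a quadratic function is enough for a simple regret $O(1/N)$. They also observed that their algorithm fails when the noise is small. We ask what a ranking is worth as a function of the standard deviation $D$ of the Gaussian noise. For the sphere function in dimension $d$, the minimax simple regret of one ranking is, up to absolute constants and truncated at $1$,
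\[
\frac{d^2D^2}{N}+\frac{d^{3/2}D}{N^2}+\frac{d^2}{N^4}.
\]
Hence one ranking is as good as the fitness values if and only if $D\gtrsim 1/(N\sqrt d)$. Below this level there is an intermediate regime in which the regret is linear in $D$. With $r$ successive rankings, the rate is $d^2D^2/N+\sqrt d\,D\rho+\rho^2$, where $\rho=(\Theta(1)\,dr^2/N^2)^r$. The bounds contain no logarithmic factor and hold as soon as $N/r$ is a large enough multiple of $d$. The same dependence on $N$, $D$ and $r$ holds for quadratic forms with unknown Hessian.
\end{abstract}

\section{The ranking-based noisy optimization problem}

In many applications of black-box optimization, candidate solutions can be sorted but not scored. We consider an objective function $F$ on $\R^d$ whose minimizer $x^*$ lies in the unit ball. An evaluation at $x$ produces the hidden value
\[
F_{\rm noisy}(x)=F(x)+DZ,
\]
where $D\ge0$ and $Z$ is a fresh standard Gaussian variable. An algorithm splits its budget of $N$ evaluations into $r$ \emph{generations}, whose sizes it fixes in advance. In each generation it chooses search points, possibly at random and using the past. It then receives only the ranking of the hidden values of this generation, with ties broken by index. Search points must lie in a ball $B_d(0,R)$, since otherwise very distant points would make the noise negligible. The algorithm finally outputs $\hat x$, and its simple regret is
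\[
SR_N=\E F(\hat x)-F(x^*).
\]

When the values are visible, Dupa\v c~\cite{dupac} obtained $SR_N=O(1/N)$ on quadratic functions, and Shamir~\cite{shamir} showed that the optimal rate at constant noise is $d^2/N$. Cauwet and Teytaud~\cite{ct} reached $O(1/N)$ from ranks alone, with $r=1$. They resample $O(d^2)$ fixed points and convert misranking frequencies into differences of fitness values. When $D$ is small, misrankings disappear and their algorithm stagnates. They point out this surprising behavior and suggest a remedy which applies once $N$ exceeds a threshold depending on $D$.

This leads to our question. \emph{Does a ranking need noise in order to be informative, and what is the best regret for given $N$, $D$, $d$ and $r$?} For $K>0$, put
\begin{equation}\label{eq:rate}
\rho_K=\Big(\frac{K\,d\,r^2}{N^2}\Big)^{r},\qquad
\mathcal R_K=\min\Big\{1,\ \frac{d^2D^2}{N}+\sqrt d\,D\rho_K+\rho_K^2\Big\}.
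\end{equation}
We prove that for the sphere function, with $R=30$ and $N\ge Crd$, the minimax regret lies between $c\,\mathcal R_{1/81}$ and $C\,\mathcal R_C$, where $c$ and $C$ are absolute constants.

The three terms are easy to interpret when $d=r=1$. The $N$ search points define about $N^2$ midpoints, so a noise-free ranking locates $x^*$ within $N^{-2}$. With noise, about $N^2D$ pairs of points have fitness values within $D$ of each other. If $D<1/N$, these near ties are mostly disjoint and each acts as a measurement of variance $D^2$, which gives $D/N^2$. If $D>1/N$, they overlap and cannot be worth more than the $N$ hidden values.

The two extreme regimes have been studied before. At a fixed noise level, root-$N$ estimation from ranks is classical~\cite{sherman,cwy,br}. Without noise, Fournier and Teytaud~\cite{ft} bounded the speed of ranking-based algorithms by counting sign patterns, and Nguyen \textit{et al.}~\cite{fpq} observed a mean squared error $N^{-4}$ in simulations of permutation quantizers. The closest analogue of our intermediate regime concerns $m$ \emph{independent} binary observations in dimension $p$ with small noise $\sigma$. The squared error there is $p\sigma/m+p^2/m^2$, up to logarithms~\cite{hm,kvdg}. Our result says that the strongly dependent comparisons contained in one ranking are worth $m\approx N^2$ independent ones, until the limit set by the $N$ values is reached.

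Optimization from pairwise queries, exact or with fresh noise for each query, is studied in~\cite{jnr,sx,csx,ces}. Pan \textit{et al.}~\cite{pan} compare rankings with signs for recovering a gradient direction. To our knowledge, the intermediate regime for rankings and the matching bounds in $(N,D,d,r)$ are new.

Section~\ref{sec:proc} presents the algorithm and analyzes it under two conditions on the search points. Section~\ref{sec:sphere} checks these conditions for the sphere function and proves the lower bound. Section~\ref{sec:quad} treats unknown Hessians, and Section~\ref{sec:regimes} discusses the three regimes.

\section{Ranking procedure}\label{sec:proc}

Let $\Theta\subset\R^p$ be compact and convex, let $P:\R^d\to\R^p$ be a polynomial map, and set
\[
F_\theta(x)=\|x\|^2+\ip{\theta}{P(x)}.
\]
In this section $F=aF_\theta+\text{const}$, where $\theta\in\Theta$ and $a\ge1$ are unknown. We write $i\prec j$ when evaluation $i$ is ranked before evaluation $j$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Let $\Psi(t)=\E(t+Z)_+$, so that $\Psi'=\Phi$.

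\begin{algorithm}[H]
\caption{\Fit, applied to ranked points $x_1,\dots,x_n$.}
\begin{algorithmic}
\State For $f(x)=b\|x\|^2+\ip{v}{P(x)}$, let $L(f)=\sum_{i\prec j}\Psi\big(f(x_i)-f(x_j)\big)$
\State Find $(b,v)$ such that $L(f)\le\inf L+1$
\State \Return $v/b$ (any point if $b=0$)
\end{algorithmic}
\end{algorithm}

This is a convex program, and it does not use $D$. Its first order condition is an estimating equation of Cheng, Wei and Ying~\cite{cwy}, and $L$ is a perturbed ranking loss in the sense of~\cite{berthet}. For two resampled points, it reduces to the inversion of a frequency by $\Phi^{-1}$ used in~\cite{ct}. We apply it to points which are all distinct and lie in a shell around an estimated level set.

\subsection{Probes and near ties}

Fix $\gamma>0$ and $\Gamma\ge2$. Let $\theta_0\in\Theta$ and $\delta>0$. A random point $x$ is a \emph{probe} for the ball $B_p(\theta_0,\delta)$ if, for every $\theta\in\Theta$ in this ball, the variables
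\[
T=\frac{F_\theta(x)}{\gamma\delta}-\text{const},\qquad X=\frac{P(x)}{\gamma}-\text{const}
\]
satisfy the following for suitable constants and all unit vectors $w\in\R^p$.
\begin{itemize}
\item[(P1)] $\E T^2\le\Gamma$, $\E\ip wX^2\le\Gamma$, and $\E\big[(1+\ip wX^2)\one_{T\in J}\big]\le\Gamma|J|$ for every interval $J$.
\item[(P2)] There is an interval $I$ of length $1/\Gamma$, independent of $w$, on which $T$ has density at least $1/\Gamma$. Moreover, for $t,t'\in I$ and an independent copy $(T',X')$,
\[
\P\big(\ip w{X-X'}\ge1/\Gamma\ \big|\ T=t,\ T'=t'\big)\ge1/\Gamma .
\]
\end{itemize}
Throughout Section~\ref{sec:proc}, $c$ and $C$ are positive constants which depend only on $\Gamma$ and may change from line to line. In the next two lemmas, $x_1,\dots,x_n$ are i.i.d.\ probes for a ball of radius $\delta$ containing the true $\theta$. The observed ranking is then that of
\[
Y_i=T_i+\sigma Z_i,\qquad \sigma=D/(a\gamma\delta).
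\]
We call \emph{scales} the numbers $2^{-j}/\Gamma$, $j=0,1,\dots$

\begin{lemma}\label{lem:ties}
Let $n\ge Cp$. There is a random variable $S\ge p/n^2$ with $\E S^2\le Cp^2/n^4$ such that, for every scale $s\ge S$ and every unit vector $w$, at least $cn^2s$ pairs $(i,j)$ satisfy
\begin{equation}\label{eq:tie}
s/2\le T_i-T_j\le s\quad\text{and}\quad\ip w{X_i-X_j}\ge1/\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Fix a scale $s\ge C_1p/n^2$, where $C_1\ge1$ is a large constant.

\step{Step 1: Many disjoint near ties.}
Choose $M\ge1/(2\Gamma s)$ disjoint subintervals of $I$ of length $s$. The first and last quarters of a subinterval are its two \emph{bins}. Let $\nu=ns/(64\Gamma)$ and $k=\lceil\nu\rceil$. A subinterval is \emph{full} if each of its bins contains at least $k$ of the $T_i$. Let $m$ be $k$ times the number of full subintervals.

First replace $n$ by a Poisson sample size of mean $n/2$. The bin counts are then independent Poisson variables with means at least $8\nu$. If $\nu\le1$, a subinterval is full with probability at least $\nu^2/4$. If $\nu>1$, it is full with probability at least $1-2e^{-4\nu}$, by Chernoff's bound. In both cases
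\[
\E e^{-k\one_{\rm full}}\le e^{-\nu\min(1,\nu)/8}.
\]
Hence $\P(m<m_0)\le e^{-m_0}$, where
\[
m_0=M\nu\min(1,\nu)/16\ge c\min(n,n^2s).
\]
The Poisson size exceeds $n$ with probability at most $e^{-cn}$, and adding points cannot decrease $m$. So the original sample has $m\ge m_0$, except with probability $e^{-m_0}+e^{-cn}$.

\step{Step 2: All directions at once.}
We use the small-ball argument of~\cite{km}. Condition on all the $T_i$, and assume $m\ge m_0$. In each full subinterval, select $k$ points per bin and split the $k^2$ pairs joining the two bins into $k$ perfect matchings. Taking unions over subintervals gives $k$ matchings, with $m$ pairs each and no pair in common. All these pairs satisfy the first condition in Eq.~\ref{eq:tie}.

Within one matching, the vectors $X_i-X_j$ are independent. By (P2), each belongs to the half-space $\{\ip w\cdot\ge1/\Gamma\}$ with probability at least $1/\Gamma$. Half-spaces have VC dimension $p+1$. Hence the largest deviation between an empirical frequency and its mean has expectation at most $C\sqrt{p/m}$, and it exceeds this bound by $u$ with probability at most $e^{-2mu^2}$~\cite{blm}.

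If $C_1$ and $n/p$ are large, then so is $m/p$. Thus, with probability at least $1-e^{-cm}$, each of these half-spaces contains at least $m/(2\Gamma)$ vectors of the matching. By Markov's inequality, at least half of the matchings have this property, except with probability $2e^{-cm}$. For every $w$, the number of pairs satisfying Eq.~\ref{eq:tie} is then at least $km_0/(4\Gamma)\ge cM\nu^2\ge cn^2s$.

\step{Step 3: Concluding.}
The property fails at scale $s$ with probability at most $C(e^{-cn^2s}+e^{-cn})$. Let $S$ be the smallest scale $s\ge C_1p/n^2$ such that it holds at $s$ and at all larger scales. Put $S=1$ if there is no such scale. Summing over scales,
\[
\E S^2\le(2C_1p/n^2)^2+C\sum_s s^2\big(e^{-cn^2s}+e^{-cn}\big)\le Cp^2/n^4.\qedhere
\]
\end{proof}

\subsection{One generation}

\begin{lemma}\label{lem:fit}
Let $n\ge Cp$, let $\tilde\theta$ be the output of \Fit, and let $\mathcal E=\min(2,\|\tilde\theta-\theta\|/\delta)$. Then
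\[
\E\,\mathcal E^2\le C\Big(\frac{p\sigma^2}{n}+\frac{p\sigma}{n^2}+\frac{p^2}{n^4}\Big).
\]
\end{lemma}

\begin{proof}
Every candidate function can be written as $\alpha T+\ip wX+\text{const}$, so we regard $L$ as a function of $(\alpha,w)$. From now on, $(\alpha,w)$ denotes the function $f$ selected by \Fit. If $\alpha\ne0$, then $\tilde\theta-\theta=\delta w/\alpha$.

For $\sigma>0$, put $\alpha^*=1/(\sqrt2\sigma)$ and $L^*=L(\alpha^*,0)$. For $\sigma=0$, we have $\inf L=0$ almost surely, and we put $L^*=0$. In both cases $L(f)\le L^*+1$.

\step{Step 1: A coarse bound.}
Suppose that $\|w\|\ge\Gamma|\alpha|s$ for some scale $s\ge S$. Apply Lemma~\ref{lem:ties} in the direction of $-w$, or in any direction if $w=0$. It gives $cn^2s$ pairs with $T_i>T_j$ and $f(x_j)\ge f(x_i)$. Such a pair contributes at least $\Psi(0)$ to $L(f)$ if $j\prec i$. It contributes at least $\Psi(0)$ to $L^*$ if $i\prec j$, which cannot happen when $\sigma=0$. Hence $cn^2s\le2L^*+1$.

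It follows that $\|w\|<\Gamma|\alpha|s$ at the smallest scale exceeding $S+C(L^*+1)/n^2$. If there is no such scale, we use $\mathcal E\le2$. Since $S\ge n^{-2}$, in either case
\begin{equation}\label{eq:coarse}
\mathcal E\le C(S+L^*/n^2).
\end{equation}
This settles the case $\sigma=0$. Assume now that $\sigma>0$, and let $\tau=\min(\sigma,1)$.

\step{Step 2: Variances.}
Let $t_{ij}=\alpha^*(T_i-T_j)$ and $e_{ij}=\Phi(t_{ij})-\one_{Y_i>Y_j}$. The gradient of $L$ at $(\alpha^*,0)$ is
\[
(g_0,g)=\sum_{i<j}e_{ij}\,(T_i-T_j,\ X_i-X_j).
\]
It is centered, because $\P(Y_i>Y_j\mid x_i,x_j)=\Phi(t_{ij})$. A pair can be misranked only if $1+|t_{ij}|\le(1+|Z_i|)(1+|Z_j|)$. With $B_i=(1+|Z_i|)^3$, we deduce that
\[
|e_{ij}|\le CB_iB_j(1+|t_{ij}|)^{-3},
\]
and that the pair contributes at most $CB_iB_j(1+|t_{ij}|)^{-2}$ to $L^*$.

Consider $L^*$, a coordinate of $g$, or, when $\sigma\le1$, $g_0/\sigma$. Each is a sum $\sum_{i<j}h_{ij}$ with a symmetric kernel satisfying
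\[
|h_{ij}|\le CA_iA_j(1+|t_{ij}|)^{-2},\qquad A_i=(1+|\ip u{X_i}|)B_i,
\]
for some fixed unit vector $u$. By (P1),
\[
\E A_1^2\le C\qquad\text{and}\qquad\E\big[A_2^2(1+|t_{12}|)^{-2}\mid x_1,Z_1\big]\le C\tau .
\]
Terms with disjoint indices are independent, so
\[
\operatorname{Var}\sum_{i<j}h_{ij}\le n^2\,\E h_{12}^2+n^3\,\E\big(\E[h_{12}\mid x_1,Z_1]\big)^2\le C(n^2\tau+n^3\tau^2).
\]
When $\sigma>1$, the same bound holds for $g_0$, whose kernel is at most $|T_i|+|T_j|$ in absolute value. Put $G=|g_0|/\tau+\|g\|$. We have shown that
\begin{equation}\label{eq:var}
\E L^*\le Cn^2\tau,\qquad \operatorname{Var}L^*+\frac{\E G^2}{p}\le C(n^2\tau+n^3\tau^2).
\end{equation}

\step{Step 3: Curvature.}
Let $s$ be the scale in $(\tau/(2\Gamma),\tau/\Gamma]$, and let
\[
z=\tau|\alpha-\alpha^*|+\|w\|,\qquad \Delta=\frac{G}{n^2\tau}+\frac1{\sqrt{n^2\tau}}.
\]
Suppose that $S\le s$ and $\Delta\le\epsilon\tau/\sigma$, where $\epsilon$ is a small constant. Apply Lemma~\ref{lem:ties} in the direction of $w$ if $\alpha\ge\alpha^*$, and of $-w$ otherwise. For $cn^2\tau$ pairs, the argument of $\Psi$ lies in $[-1,1]$ at $(\alpha^*,0)$ and moves by at least $cz$ when we pass to $(\alpha,w)$.

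All terms of $L$ are convex, and $\Psi''\ge\varphi(2)$ on $[-2,2]$. Therefore
\[
1\ge L(f)-L^*\ge cn^2\tau\min(z^2,z)-Gz,
\]
and so $c\min(z^2,z)\le\Delta z+\Delta^2$. Since $\Delta\le\epsilon$, this forces $z<1$ and then $z\le C\Delta$. For $\epsilon$ small enough, we get $|\alpha-\alpha^*|\le C\epsilon/\sigma\le\alpha^*/2$. Hence $\mathcal E\le2z/\alpha^*\le C\sigma\Delta$.

\step{Step 4: Concluding.}
If one of the two assumptions of Step 3 fails, then $\tau\le C(S+\sigma\Delta)$. In that case we use Eq.~\ref{eq:coarse} and $\E L^*\le Cn^2\tau$. Thus in all cases
\[
\mathcal E\le C\big(S+\sigma\Delta+|L^*-\E L^*|/n^2\big).
\]
By Eq.~\ref{eq:var}, the last two terms have second moments at most $Cp(\sigma^2/n+\sigma/n^2)$. Lemma~\ref{lem:ties} bounds the first.
\end{proof}

\subsection{Several generations}

Alg.~\ref{alg:shells} uses the first $r-1$ generations to shrink a set of candidate parameters, and calls \Fit\ on the last one. We denote by $\delta_k$ the radius of the smallest ball containing $\Theta_k$. Its center belongs to $\Theta_k$ by convexity. If $\delta_k=0$, the algorithm stops and returns this center.

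\begin{algorithm}[H]
\caption{\Shells, with budget $N$ and $r$ generations.}\label{alg:shells}
\begin{algorithmic}
\State $\Theta_0\gets\Theta$, $n\gets\lfloor N/(2r)\rfloor$
\For{$k=1$ to $r-1$}
\State Rank $n$ i.i.d.\ probes for the smallest ball containing $\Theta_{k-1}$
\State $\epsilon_k\gets\gamma\delta_{k-1}p/n^2+D\sqrt N$
\State $\Theta_k\gets\{\theta'\in\Theta_{k-1}:F_{\theta'}(x_i)\le F_{\theta'}(x_j)+\epsilon_k\text{ whenever }i\prec j\}$
\State If $\Theta_k$ is empty, $\Theta_k\gets\Theta_{k-1}$
\EndFor
\State Rank $N-(r-1)n$ i.i.d.\ probes for the smallest ball containing $\Theta_{r-1}$
\State \Return the projection $\hat\theta$ on $\Theta_{r-1}$ of the output of \Fit\ on this ranking
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:shells}
Assume that probes exist for all $\theta_0\in\Theta$ and $0<\delta\le\delta_0$, and that $N\ge Crp$. Let $D'=D/\gamma$ and $\rho=(Cpr^2/N^2)^r$. Then
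\[
\E\|\hat\theta-\theta\|^2\le C\big(pD'^2/N+D'\delta_0\rho+\delta_0^2\rho^2\big).
\]
\end{proposition}

\begin{proof}
In generation $k<r$, write $\delta=\delta_{k-1}$ and $\eta=\epsilon_k/(\gamma\delta)$. Then $\eta\ge\max(n^{-2},\sigma\sqrt N)$ and $\sigma\delta\le D'$. Call the generation \emph{calm} if $2\sigma\max_i|Z_i|\le\eta$. Let $\mathcal A_k$ be the event that the first $k$ generations are calm. On $\mathcal A_k$ we have $\theta\in\Theta_k$.

\step{Step 1: Contraction.}
Assume $\mathcal A_k$, and let $\theta+\delta w\in\Theta_k$. Let $s$ be the smallest scale with $s\ge\max(S,4\eta)$. Lemma~\ref{lem:ties} gives a pair with $s/2\le T_i-T_j\le s$ and $\ip w{X_j-X_i}\ge\|w\|/\Gamma$. The generation is calm, so $j\prec i$. The corresponding constraint yields $\|w\|/\Gamma-s\le\eta$. Hence
\[
\delta_k\le C(S+\eta)\delta_{k-1}\le CS\delta_{k-1}+CD'\sqrt N .
\]
If no such scale exists, this follows from $\delta_k\le\delta_{k-1}$. Conditionally on the past, $S$ has $L^2$ norm at most $Cp/n^2$, which is small when $n/p$ is large. By induction,
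\begin{equation}\label{eq:radius}
\big(\E\,\delta_{r-1}^2\one_{\mathcal A_{r-1}}\big)^{1/2}\le(Cp/n^2)^{r-1}\delta_0+CD'\sqrt N .
\end{equation}

\step{Step 2: Generations which are not calm.}
These occur only if $D>0$. If generation $k$ is the first one, then both $\theta$ and $\hat\theta$ lie in $\Theta_{k-1}$, so the squared error is at most $4\delta^2$. Given the past, generation $k$ fails to be calm with probability at most
\[
2ne^{-\eta^2/(8\sigma^2)}\le2ne^{-N/16}\,\frac{16\sigma^2}{\eta^2}\le32n^5e^{-N/16}\sigma^2 .
\]
The total contribution of these events is at most $128\,rn^5e^{-N/16}D'^2\le CD'^2/N$.

\step{Step 3: Last generation.}
It contains at least $N/2$ points. On $\mathcal A_{r-1}$, the projection does not increase the error and keeps it below $2\delta_{r-1}$. By Lemma~\ref{lem:fit}, the conditional mean squared error is at most
\[
C\big(pD'^2/N+pD'\delta_{r-1}/N^2+p^2\delta_{r-1}^2/N^4\big).
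\]
Insert Eq.~\ref{eq:radius} and use $n\ge N/(4r)$. Since $p\le N$, the term $D'\sqrt N$ contributes at most $CpD'^2/N$.
\end{proof}

\section{Sphere function}\label{sec:sphere}

Here $F(x)=\|x-x^*\|^2$, so that $SR_N=\E\|\hat x-x^*\|^2$. We take $P(x)=-2x$, $\Theta=B_d(0,1)$, $\theta=x^*$ and $\hat x=\hat\theta$.

\subsection{Upper bound}

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that, for all $d,r\ge1$, $D\ge0$ and $N\ge Crd$, \Shells\ can be run with search points in $B_d(0,30)$ and satisfies $SR_N\le C\,\mathcal R_C$ for every $x^*\in B_d(0,1)$.
\end{theorem}

\begin{proof}
The regret is at most $4$. By Proposition~\ref{prop:shells}, it is therefore enough to build probes with $\gamma=1/\sqrt d$ and an absolute $\Gamma$, for $\delta\le1$. Let $u$ be uniform on the unit sphere, and let $V$ be independent and uniform on $[-324,324]$. Set
\[
x=\theta_0+\varrho u,\qquad \varrho^2=400+\delta V/\sqrt d .
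\]
Then $8\le\varrho\le27$. With $y=(\theta-\theta_0)/\delta$, which has norm at most $1$, we may take
\[
X=-2\sqrt d\,\varrho u,\qquad T=V-2\sqrt d\,\varrho\ip yu .
\]
For fixed $u$, we have $\partial T/\partial V=1-\delta\ip yu/\varrho\in[1/2,3/2]$. So the density of $T$ given $u$ is at most $1/324$, and at least $1/972$ on its range. Since $\E\,d\ip wu^2=1$, (P1) follows.

If $\sqrt d\,|\ip yu|\le4$, then $|T|\le160$ at $V=0$, and the range of $T$ contains $[-1,1]$. This condition fails with probability at most $1/16$. Since $\E\,d^2\ip wu^4\le3$, the Paley--Zygmund inequality and symmetry give $\P(\sqrt d\ip wu\le-1/2)\ge3/32$. Both events therefore hold together with probability at least $1/32$.

Consequently the density of $T$ is bounded below on $[-1,1]$, and
\[
\P\big(\ip wX\ge8\mid T=t\big)\ge1/96\qquad\text{for }|t|\le1 .
\]
Applying this to $w$ and to $-w$ gives (P2).
\end{proof}

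\subsection{Lower bound}

We first show that a ranking carries little Fisher information beyond its near ties. The proof uses the invariance of ranks under increasing maps, which also underlies the asymptotic theory of transformation models~\cite{br}.

\begin{lemma}\label{lem:fisher}
Let $D>0$ and $\mu,b\in\R^n$. The Fisher information about $\epsilon$, at $\epsilon=0$, in the ranking of $(\mu_i+\epsilon b_i+DZ_i)_{i\le n}$ is at most
\[
\frac2{D^2}\sum_{i<j}(b_i-b_j)^2\exp\Big(-\frac{(\mu_i-\mu_j)^2}{16D^2}\Big).
\]
\end{lemma}

\begin{proof}
By scaling, assume $D=1$. Let $\Pi$ be the ranking of $Y_i=\mu_i+Z_i$. Its score is $\E[\sum_ib_iZ_i\mid\Pi]$. Put
\[
\varphi_i(y)=\varphi(y-\mu_i),\qquad q_i=\frac{\varphi_i}{\sum_j\varphi_j},\qquad v=\sum_iq_ib_i .
\]
The function $v$ is bounded, and so is $v'=\sum_{i<j}q_iq_j(b_i-b_j)(\mu_i-\mu_j)$.

\step{Step 1: Removing what the ranking cannot see.}
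For small $|t|$, the map $y\mapsto y+tv(y)$ is an increasing bijection of $\R$. Applied to all coordinates, it preserves the cone of vectors with a given ranking. So the integral of $\prod_i\varphi_i(y_i+tv(y_i))(1+tv'(y_i))$ over this cone does not depend on $t$. Differentiating at $t=0$ gives $\E[\sum_i(v'(Y_i)-v(Y_i)Z_i)\mid\Pi]=0$. The score is therefore
\[
\E\Big[\sum_i\big(u_i(Z_i)Z_i-u_i'(Z_i)\big)\ \Big|\ \Pi\Big],\qquad u_i(z)=b_i-v(\mu_i+z).
\]
The summands are independent. By Gaussian integration by parts, they are centered and have variances $\E u_i(Z)^2+\E u_i'(Z)^2$. By Jensen's inequality, the information is at most
\[
\int\Big(\sum_k\varphi_k\Big)\Big(\sum_iq_i(b_i-v)^2+v'^2\Big)dy .
\]

\step{Step 2: Reduction to pairs.}
We have $\sum_iq_i(b_i-v)^2=\sum_{i<j}q_iq_j(b_i-b_j)^2$. By Cauchy--Schwarz,
\[
v'^2\le\tfrac12\sum_{i<j}q_iq_j(b_i-b_j)^2(\mu_i-\mu_j)^2 .
\]
Moreover $q_iq_j\sum_k\varphi_k\le\frac12\sqrt{\varphi_i\varphi_j}$ and $\int\sqrt{\varphi_i\varphi_j}=e^{-(\mu_i-\mu_j)^2/8}$. The result follows from $\frac12(1+t^2/2)e^{-t^2/8}\le2e^{-t^2/16}$.
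\end{proof}

We write $h$ for differential entropy and $\mathcal I$ for mutual information. We use three known facts.
\begin{itemize}
\item[(F1)] If $\hat\theta$ is a function of $W$, then $\E\|\hat\theta-\theta\|^2\ge\frac d{2\pi e}e^{2h(\theta\mid W)/d}$. This is the maximum entropy property of the Gaussian law.
\item[(F2)] Marginals of log-concave functions are log-concave (Pr\'ekopa), and a log-concave density on $\R$ with variance $1$ is bounded by $1$; see~\cite{lv}.
\item[(F3)] (Aras \textit{et al.}~\cite{aras}, slightly weakened.) Let $\theta$ have a log-concave density on $\R^d$ with covariance $\Sigma$. Let $W$ take finitely many values, with probabilities which are positive and smooth in $\theta$ and with bounded Fisher information. Let $J$ be its Fisher information matrix averaged over $\theta$. Then
\[
\mathcal I(\theta;W)\le d+\frac d2\log\Big(1+\frac{2\tr\Sigma\,\tr J}{d^2}\Big).
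\]
\end{itemize}

\begin{theorem}\label{th:lower}
Let $d,r\ge1$, $D\ge0$ and $N\ge rd$. Every algorithm with $r$ generations and search points in $B_d(0,R)$ satisfies
\[
\sup_{x^*\in B_d(0,1)}SR_N\ge c\,\mathcal R_{1/81},
\]
where $c>0$ depends only on $R$.
\end{theorem}

\begin{proof}
Let $\theta=x^*$ be uniform on the cube $[-d^{-1/2},d^{-1/2}]^d$, so that $h(\theta)=d\log(2/\sqrt d)$. We bound the average regret $\overline{SR}$ from below, and may thus assume that the algorithm is deterministic. Constants now depend only on $R$.

Let $n_1,\dots,n_r$ be the generation sizes and $\Pi_1,\dots,\Pi_r$ the rankings. Put
\[
\lambda_k=n_k+N/r\ge d,\qquad M_k=e\lambda_k^2/d,\qquad \bar\rho=(M_1\cdots M_r)^{-1}.
\]
The inequality of arithmetic and geometric means gives $\prod_k\lambda_k\le(2N/r)^r$. Hence $e^{-2r}\bar\rho\ge\rho_{1/81}$. It suffices to prove $\overline{SR}\ge c\min(1,t)$ for each of the three values $t=d^2D^2/N$, $t=\bar\rho^{\,2}$ and $t=e^{-2r}\sqrt d\,D\bar\rho$.

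The rankings do not change if the hidden values are replaced by
\begin{equation}\label{eq:affine}
\|x_i\|^2-2\ip{x_i}\theta+DZ_i,
\end{equation}
which are affine in $\theta$. We assume $D>0$, except in Step 2.

\step{Step 1: The first term.}
By Eq.~\ref{eq:affine}, the Fisher information matrix of $\Pi_k$ given the past has trace at most $4R^2n_k/D^2$. That of $(\Pi_1,\dots,\Pi_r)$ therefore has trace at most $4R^2N/D^2$. The prior covariance has trace $1/3$. By (F3) and (F1),
\[
\overline{SR}\ge c\min(1,d^2D^2/N).
\]

\step{Step 2: The third term.}
This is the sign pattern argument of~\cite{ft}. Fix the vector $\mathbf Z$ of all noise variables. By Eq.~\ref{eq:affine}, each comparison tests whether $\theta$ lies in a half-space. The first $k$ rankings thus partition $\R^d$ into convex \emph{cells}.

On an affine subspace of dimension $m\in\{1,\dots,d\}$, a family of at most $\lambda_l^2$ half-spaces has at most $(e\lambda_l^2/m)^m$ membership patterns. Such a subspace therefore meets at most
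\begin{equation}\label{eq:cells}
(M_1\cdots M_k)^m(d/m)^{mk}
\end{equation}
cells. Take $m=d$ and $k=r$. Since $\mathbf Z$ is independent of $\theta$,
\[
\mathcal I(\theta;\Pi_1,\dots,\Pi_r)\le\mathcal I(\theta;\Pi_1,\dots,\Pi_r\mid\mathbf Z)\le d\log(1/\bar\rho).
\]
By (F1), $\overline{SR}\ge c\bar\rho^{\,2}$.

\step{Step 3: What is known before the last generation.}
Let $g=\lceil M_1\cdots M_{r-1}\rceil$. Cut the cube into $g^d$ subcubes of side
\[
\ell=\frac2{g\sqrt d}\ge\frac{M_r\bar\rho}{\sqrt d}.
\]
Let $Q$ be the subcube containing $\theta$, and let $W=(\Pi_1,\dots,\Pi_{r-1})$. We claim that
\begin{equation}\label{eq:entropy}
h(\theta\mid Q,W)\ge d\log\ell-dr .
\end{equation}

Call \emph{flat} a nonempty intersection of grid hyperplanes, including $\R^d$ itself. The grid cuts an open convex set into at most as many pieces as there are flats meeting the set. To see this, add the hyperplanes one at a time. A new hyperplane creates as many pieces as there are pieces in its own intersection with the set. By induction on the dimension, this number is at most the number of new flats meeting the set.

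There are at most $\binom dm g^{d-m}$ flats of dimension $m$. Fix $\mathbf Z$, apply the above to the interiors of the cells of $W$, and use Eq.~\ref{eq:cells}. On average over subcubes, the number of cells which meet a subcube in positive volume is at most
\[
1+\sum_{m=1}^d\binom dm g^{-m}(M_1\cdots M_{r-1})^m(d/m)^{m(r-1)}\le2^de^{d(r-1)}\le e^{dr},
\]
because $(d/m)^m\le e^d$. Concavity of the logarithm gives
\[
\mathcal I(\theta;W\mid Q)\le\mathcal I(\theta;W\mid Q,\mathbf Z)\le dr .
\]
Since $h(\theta\mid Q)=d\log\ell$, Eq.~\ref{eq:entropy} follows.

\step{Step 4: What the last generation adds.}
Condition on $(Q,W)$, but no longer on $\mathbf Z$. All search points are now fixed. The likelihood of each past ranking is the probability that a Gaussian vector with mean affine in $\theta$ lies in a convex cone. By (F2), it is log-concave in $\theta$. So the conditional law of $\theta$ is log-concave. Its covariance $\Sigma$ is positive definite, with $\tr\Sigma\le d\ell^2$. In particular $\tr\Sigma^{1/2}\le d\ell$.

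Consider two distinct points of the last generation, with difference $\xi$. The difference of their fitness values is $\text{const}-2\ip\xi\theta$. By (F2), its density is at most $(\xi^t\Sigma\xi)^{-1/2}$. Lemma~\ref{lem:fisher} then shows that the averaged Fisher information matrix $J$ of $\Pi_r$ satisfies
\[
J\preceq\frac CD\sum_\xi\frac{\xi\xi^t}{\sqrt{\xi^t\Sigma\xi}},
\]
where the sum runs over all such pairs. Since $\xi^t\Sigma^{1/2}\xi\le\|\xi\|\sqrt{\xi^t\Sigma\xi}$ and $\|\xi\|\le2R$, we get $\tr(\Sigma^{1/2}J)\le C\lambda_r^2/D$.

Apply (F3) to the parameter $\Sigma^{-1/4}\theta$. Its covariance is $\Sigma^{1/2}$ and its information matrix is $\Sigma^{1/4}J\Sigma^{1/4}$. We obtain
\begin{equation}\label{eq:last}
\mathcal I(\theta;\Pi_r\mid Q,W)\le d+\frac d2\log\Big(1+\frac{C\ell\lambda_r^2}{dD}\Big).
\end{equation}

\step{Step 5: The second term.}
By Eqs.~\ref{eq:entropy} and~\ref{eq:last} and (F1),
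\[
\overline{SR}\ge ce^{-2r}\min\Big(d\ell^2,\ \frac{d^2D\ell}{\lambda_r^2}\Big)\ge ce^{-2r}\min\big(M_r^2\bar\rho^{\,2},\ \sqrt d\,D\bar\rho\big).
\]
This is the required bound unless $M_r^2\bar\rho<\sqrt d\,D$. In that case
\[
\sqrt d\,D\bar\rho\le dD^2/M_r^2\le d^2D^2/\lambda_r\le r\,d^2D^2/N,
\]
and the required bound follows from Step 1.
\end{proof}

\noindent\textbf{Remark.} For $D=r=1$, Theorem~2 of~\cite{ct} states the rate $O(d/N)$. Each of the $d$ coordinates there receives at most $N/d$ evaluations, so the argument gives $O(d^2/N)$. By Theorem~\ref{th:lower}, the factor $d^2$ is necessary.

\section{General quadratic forms}\label{sec:quad}

\begin{theorem}\label{th:quad}
Fix $d\ge1$ and $\kappa\ge1$. There are constants $R$ and $C$, depending only on $d$ and $\kappa$, with the following property. Let $F(x)=(x-x^*)^tA(x-x^*)+\mathrm{const}$, where $\|x^*\|\le1$ and $A$ is an unknown symmetric matrix with eigenvalues in $[1,\kappa]$. For all $D\ge0$, $r\ge1$ and $N\ge Cr$, \Shells\ can be run with search points in $B_d(0,R)$ and yields
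\[
SR_N\le C\min\Big\{1,\ \frac{D^2}N+D\Big(\frac{Cr}N\Big)^{2r}+\Big(\frac{Cr}N\Big)^{4r}\Big\}.
\]
The same expression, with a small positive constant in place of $C$, is a minimax lower bound.
\end{theorem}

\begin{proof}
The class contains the sphere functions, so the lower bound follows from Theorem~\ref{th:lower}. In the rest of the proof, constants depend on $d$ and $\kappa$.

\step{Step 1: Parameters.}
Let the coordinates of $P$ form a basis of the harmonic polynomials of degree at most $2$ which vanish at $0$. Let $\Theta$ be the set of $\theta$ such that $F_\theta(x)=x^tA'x+\ip Bx$ has $\|B\|\le2\kappa$ and $A'$ has eigenvalues in $[1/\kappa,\kappa]$. This set is compact and convex. We have $F=aF_\theta+\text{const}$ for some $\theta\in\Theta$, with $a=\tr A/d\ge1$.

Let $\hat x$ be the projection on the unit ball of the minimizer of $F_{\hat\theta}$. The minimizer is Lipschitz on $\Theta$, so $SR_N\le C\min(1,\E\|\hat\theta-\theta\|^2)$. By Proposition~\ref{prop:shells}, it remains to build probes with $\gamma=1$.

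\step{Step 2: The shell.}
For $\theta\in\Theta$, $\|u\|=1$ and $\varrho\ge2\kappa^2$, we have
\[
\varrho/\kappa\le\partial_\varrho F_\theta(\varrho u)\le4\kappa\varrho,\qquad\|P(\varrho u)\|\le C\varrho^2 .
\]
For $H$ large, let $\varrho_\theta(u)\ge2\kappa^2$ solve $F_\theta(\varrho u)=H$. By implicit differentiation, $\log\varrho_\theta(u)$ is $K$-Lipschitz in $\theta$, for some $K$ independent of $H$. Fix $H$ so large that $\varrho_\theta(u)e^{-2K\delta_0}\ge2\kappa^2$ for all $\theta$ and $u$. The probe is
\[
x=\varrho_{\theta_0}(u)\,e^{2K\delta V}u,
\]
where $u$ is uniform on the unit sphere and $V$ is independent and uniform on $[-1,1]$. It lies in a fixed ball $B_d(0,R)$.

Take $T=(F_\theta(x)-H)/\delta$ and $X=P(x)$. For each $u$, we have $c\le\partial T/\partial V\le C$, and $T$ vanishes at some $V\in[-1/2,1/2]$. So $T$ and $X$ are bounded, and $T$ has a bounded density. This gives (P1).

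\step{Step 3: Condition (P2).}
For $|t|\le c$ and every $u$, the density of $T$ at $t$ given $u$ lies between two positive constants. Hence the density of $T$ at $t$ is at least $c$, and the law of $u$ given $T=t$ has density at least $c$ with respect to the uniform law. Given $T=t$, the point $x$ is the point of the ray through $u$ where $F_\theta=H+\delta t$. It is a $C$-Lipschitz function of $(u,t)$, by implicit differentiation.

Let $\|w\|=1$. By equivalence of norms, the harmonic polynomial $\ip wP$ has oscillation at least some $c_1>0$ on the unit ball. The ellipsoid $\{F_\theta=H\}$ surrounds this ball. By the maximum principle, the oscillation on the ellipsoid is also at least $c_1$.

Let $u$ and $u'$ lie in small caps, of constant radius, around the directions of the maximum and of the minimum. Let $|t|$ and $|t'|$ be below a small constant. Then $\ip w{X-X'}\ge c_1/2$. Each cap has conditional probability at least $c$, which proves (P2).
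\end{proof}

\section{The three noise regimes}\label{sec:regimes}

We now read Theorems~\ref{th:upper} and~\ref{th:lower} for fixed $r$, with $\rho=(d/N^2)^r$ and up to constants depending on $r$.

\textbf{Strong noise.} If $D\gtrsim N\rho/d^{3/2}$, the regret is $\min(1,d^2D^2/N)$, as for algorithms which see the fitness values. For $r=1$ the condition is $D\gtrsim1/(N\sqrt d)$. The guarantee of~\cite{ct} requires $D\gtrsim1$.

\textbf{Intermediate noise.} If $\rho/\sqrt d\lesssim D\lesssim N\rho/d^{3/2}$, the regret is $\sqrt d\,D\rho$. In the interior of this range, rankings are strictly worse than values, although noise is still the limiting factor. The endpoints have ratio $N/d$ for every $r$. Further generations move this regime towards smaller $D$, but do not remove it.

\textbf{Negligible noise.} If $D\lesssim\rho/\sqrt d$, the regret is $\rho^2$. For $D=0$ and arbitrary $r$, the theorems say that a population of size $\lambda\ge Cd$ can reduce the distance to the optimum by a factor of order $\lambda^2/d$ per generation, and no more. The sign pattern bound is thus attained, including its dependence on $d$.

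\section{Conclusion}

Rankings do not need noise in order to be informative. The optimal rate in Eq.~\ref{eq:rate} decreases as $D$ decreases, and for $r=1$ it is attained by one convex program which does not know $D$. The stagnation observed in~\cite{ct} is avoided by spreading the search points instead of resampling a few of them.

\textbf{Future work.} For $r\ge2$, \Shells\ uses $D$, or an upper bound which then replaces $D$ in the rate. It also computes smallest enclosing balls, for which we claim no running time polynomial in $d$. It would be useful to remove both requirements. The sharp dependence on $d$ and $\kappa$ for unknown Hessians remains open, as does the intermediate regime for non-Gaussian noise.

\end{document}
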